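\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\ran}{range}
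\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf The exact worst-case semi-convergence factor of the APSS method for a class of three-by-three singular saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.2cm}

\noindent\hrulefill\\
{\bf Abstract.} Aslani and Salkuyeh (arXiv:2208.00814) studied the alternating positive semi-definite splitting (APSS) method for singular three-by-three saddle point problems with blocks $A$, $B$, $C$. They showed that its pseudo-spectral radius is less than one when $A$ is symmetric positive definite (SPD) and $B$ has full row rank. We determine the exact worst case of this radius. Let $A$ be SPD, let $\nul(B^T)\subseteq\nul(C)$, which includes their setting, and let the eigenvalues of $A$ and the nonzero singular values of $B$ and $C$ lie in three given intervals. Then, for every parameter $\alpha>0$, the largest pseudo-spectral radius over problems of all sizes is given by one ratio and the roots of five explicit cubics. For the same class we obtain a closed-form parameter whose worst-case rate is optimal up to an absolute constant, and a dimension-free error bound valid at every step. For arbitrary $B$ and $C$, and $A+A^T$ SPD, we give a necessary and sufficient condition for semi-convergence. It shows that the method can fail when $B$ is rank-deficient.\\[2mm]
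{\it Keywords:} saddle point, semi-convergence, APSS, convergence factor, iteration parameter.\\
{\it AMS Subject Classification:} 65F10, 65F08.\\[-2mm]

\noindent\hrulefill

\section{Introduction}

This paper concerns the iterative solution of the block system
\begin{equation}\label{sys}
\cA\bx\equiv
\begin{pmatrix} A&B^T&0\\ -B&0&-C^T\\ 0&C&0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}
=\begin{pmatrix}f\\g\\h\end{pmatrix}\equiv\bb ,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{m\times n}$ and $C\in\R^{l\times m}$. Throughout, $A+A^T$ is symmetric positive definite (SPD) and $\bb\in\ran(\cA)$. The matrix $\cA$ may be singular, as it is whenever the rows of $C$ are dependent. Up to the sign of the second block row, such systems occur in constrained least squares problems and in mixed finite element methods; see \cite{AS,BGsurvey}.

The model for the analysis of alternating splittings is the Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng \cite{BGN}. If the Hermitian part has its spectrum in $[a_1,a_2]\subset(0,\infty)$, the convergence factor of HSS is at most $\max_i|\alpha-a_i|/(\alpha+a_i)$. This bound yields both the parameter $\alpha=\sqrt{a_1a_2}$ and an iteration count. For a semi-definite Hermitian part, Bai, Golub and Li \cite{BGL} characterized convergence, and Bai \cite{Bai} treated singular systems. Simoncini and Benzi \cite{SB} bounded the eigenvalues of HSS preconditioned two-by-two saddle point matrices.

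For three-by-three problems, Cao \cite{Cao} studied the shift-splitting method, and Ahmad and Khatun \cite{AK} derived eigenvalue bounds for a parameterized version of it. Bradley and Greif \cite{BG} bounded the spectrum of the symmetric form of \eqref{sys} by the roots of cubics built from the extreme eigenvalues and singular values of the blocks. Cubics play a similar role in the analysis of block preconditioners by Bergamaschi et al.\ \cite{BMPP}.

The alternating positive semi-definite splitting (APSS) was applied to double saddle point problems by Liang and Zhang \cite{LZ}. Salkuyeh, Aslani and Liang \cite{SAL} adapted it to \eqref{sys} and proved convergence for $A$ SPD and $B$, $C$ of full row rank. Chen and Ren \cite{CR} later analysed a modified APSS preconditioner. The singular case is due to Aslani and Salkuyeh \cite{AS}. Their main result \cite[Theorem 2]{AS} is that the pseudo-spectral radius of the APSS iteration matrix satisfies $\vartheta(\cT_\alpha)<1$ for all $\alpha>0$ if $A$ is SPD and $C$ is rank-deficient. It is stated for arbitrary $B$, but its proof uses that $B$ has full row rank. More recently, Masoudi and Salkuyeh \cite{MS} considered general splittings of a nonsingular matrix into two positive semi-definite parts. They expressed the spectral radius, and a convergence criterion, through the eigenvectors of the iteration matrix.

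To our knowledge, no counterpart of the HSS bound is available for APSS. The argument of \cite{BGN} multiplies the norms of two Cayley transforms, and for APSS both norms equal one. We supply such a bound and show that it is exact. Suppose that $A$ is SPD, that $\nul(B^T)\subseteq\nul(C)$, and that intervals containing the eigenvalues of $A$ and the nonzero singular values of $B$ and $C$ are given. We prove the following.
\begin{itemize}
\item The largest possible value of $\vartheta(\cT_\alpha)$ is an explicit number $\Theta(\alpha)<1$, determined by one ratio and five cubics. A single singular problem attains it for all $\alpha$ (Theorem \ref{main}).
\item A closed-form parameter gives the best worst-case rate up to an absolute constant (Theorem \ref{param}). After optimal scaling of the three blocks by scalars, the worst-case number of steps per digit is of order $\kappa_B\sqrt{\kappa_A\kappa_C}$, where the $\kappa$'s are the ratios of the endpoints of the intervals (Corollary \ref{scal}).
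\item Up to absolute constants, the rate holds from the first step on in the norm naturally attached to the method, although $\cT_\alpha$ need not be diagonalizable (Theorem \ref{err}).
\end{itemize}
Without the symmetry of $A$ and the condition on the null spaces, we characterize semi-convergence in terms of $B$ and $C$ alone (Theorem \ref{crit}) and give a cruder rate (Proposition \ref{gen}). In particular, \cite[Theorem 2]{AS} does not hold for arbitrary $B$.

Section \ref{s2} recalls the method. Section \ref{s3} contains the criterion and the exact factor. The choice of $\alpha$ is discussed in Section \ref{s4} and the error bound in Section \ref{s5}. Examples and conclusions follow in Sections \ref{s6} and \ref{s7}. We write $\|\cdot\|$ for the Euclidean norm and $M^+$ for the Moore--Penrose inverse of $M$.

\section{Review of the APSS method}\label{s2}

Write $\cA=\cA_1+\cA_2$ with
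\[
\cA_1=\begin{pmatrix} A&B^T&0\\ -B&0&0\\ 0&0&0\end{pmatrix},\qquad
\cA_2=\begin{pmatrix} 0&0&0\\ 0&0&-C^T\\ 0&C&0\end{pmatrix}.
\]
For $\alpha>0$, one APSS step \cite{SAL} consists of the two solves
\begin{equation}\label{apss}
\begin{cases}
(\alpha\cI+\cA_1)\bx^{(k+\frac12)}=(\alpha\cI-\cA_2)\bx^{(k)}+\bb,\\
(\alpha\cI+\cA_2)\bx^{(k+1)}=(\alpha\cI-\cA_1)\bx^{(k+\frac12)}+\bb .
\end{cases}
\end{equation}
Each step multiplies the difference between the iterate and any solution of \eqref{sys} by
\[
\cT_\alpha=\cM_\alpha^{-1}\cN_\alpha=\cI-2\alpha\cM_\alpha^{-1}\cA ,
\]
where $\cM_\alpha=(\alpha\cI+\cA_1)(\alpha\cI+\cA_2)$ is the APSS preconditioner and $\cN_\alpha=(\alpha\cI-\cA_1)(\alpha\cI-\cA_2)$. Dividing $A$, $B$, $C$ and $\alpha$ by the same positive number does not change $\cT_\alpha$. This allows us to take $\alpha=1$ in proofs.

We shall use the SPD matrices
\[
D=(I+\alpha^{-2}C^TC)^{1/2},\qquad E=(I+\alpha^{-2}CC^T)^{1/2},\qquad \cW=\diag(I,D,E).
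\]
The singular value decomposition of $C$ gives $CD=EC$. The norm attached to the method is
\[
\|v\|_\alpha=\|\cW v\|=\|(\cI+\alpha^{-1}\cA_2)v\|,
\]
and it satisfies $\|v\|\le\|v\|_\alpha\le(1+\|C\|^2/\alpha^2)^{1/2}\|v\|$.

\section{The semi-convergence factor of the APSS iteration method}\label{s3}

\begin{definition}
The iteration \eqref{apss} is semi-convergent if it converges to a solution of \eqref{sys} from every $\bx^{(0)}$. Its semi-convergence factor is the pseudo-spectral radius
\[
\vartheta(\cT_\alpha)=\max\{|\lambda|:\lambda\in\sigma(\cT_\alpha),\ \lambda\ne1\}.
\]
\end{definition}

It is convenient to measure a factor $\rho\in[0,1)$ by the increasing function
\[
K(\rho)=\frac{1+\rho^2}{1-\rho^2}.
\]
For $\rho>0$ we have $K(\rho)=\coth\ln(1/\rho)$, so that
\begin{equation}\label{Kmeaning}
K(\rho)-1\le\frac1{\ln(1/\rho)}\le K(\rho).
\end{equation}
Thus $K(\rho)$ is, to within one, the asymptotic number of steps that divide the error by $e$.

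Our starting point is that APSS is similar to the shift-splitting iteration for another saddle point matrix.

\begin{lemma}\label{sim}
We have $\cW\cT_\alpha\cW^{-1}=(\alpha\cI+\cB)^{-1}(\alpha\cI-\cB)$, where
\[
\cB=\begin{pmatrix} A&B^TD&0\\ -DB&0&-C^T\\ 0&C&0\end{pmatrix}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=1$ and $\mathcal Z=\cA_1\cA_2$. All blocks of $\mathcal Z$ vanish except the $(1,3)$ block $-B^TC^T$, so $(\cI+\mathcal Z)^{-1}=\cI-\mathcal Z$. Since $\cM_1=\cI+\mathcal Z+\cA$ and $\cN_1=\cI+\mathcal Z-\cA$, we get $\cT_1=(\cI+\mathcal G)^{-1}(\cI-\mathcal G)$ with
\[
\mathcal G=(\cI-\mathcal Z)\cA=\begin{pmatrix} A&B^TD^2&0\\ -B&0&-C^T\\ 0&C&0\end{pmatrix}.
\]
From $CD=EC$ it follows that $\cW\mathcal G\cW^{-1}=\cB$.
\end{proof}

Hence the eigenvalues $\lambda$ of $\cT_\alpha$ and $\mu$ of $\cB$ are related by
\begin{equation}\label{cay}
\lambda=\frac{\alpha-\mu}{\alpha+\mu},\qquad
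\frac{1-|\lambda|^2}{1+|\lambda|^2}=\frac{2\alpha\re\mu}{\alpha^2+|\mu|^2}.
\end{equation}
An eigenvector $(x;y;z)$ of $\cB$ satisfies
\begin{equation}\label{eig}
Ax+B^TDy=\mu x,\qquad -DBx-C^Tz=\mu y,\qquad Cy=\mu z .
\end{equation}
If it has norm one, then
\begin{equation}\label{repart}
\re\mu=\re x^*Ax\ge0,\quad\text{with equality if and only if }x=0 .
\end{equation}
For $\mu=0$ we obtain $x=0$ and $Cy=0$, hence $Dy=y$. Therefore the null space of $\cB$ is
\[
\cV=\{0\}\times\big(\nul(B^T)\cap\nul(C)\big)\times\nul(C^T).
\]
The same computation shows that $\cV$ is the null space of $\cB^T$, $\cA$ and $\cA^T$. In particular $\ran(\cB)=\cV^\perp$. Since $\cW$ is symmetric and equals the identity on $\cV$, it commutes with the orthogonal projector $\Pi$ onto $\cV$.

\subsection{Arbitrary blocks $B$ and $C$}

The following criterion is an eigenvector test of Hautus type \cite{Hautus}, like those for HSS in \cite{BGL,Bai}.

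\begin{theorem}\label{crit}
Let $A+A^T$ be SPD and let $B$, $C$ be arbitrary. The following are equivalent.
\begin{enumerate}
\item[(i)] The APSS method is semi-convergent for some $\alpha>0$.
\item[(ii)] The APSS method is semi-convergent for all $\alpha>0$.
\item[(iii)] No eigenvector of $C^TC$ belonging to a positive eigenvalue lies in $\nul(B^T)$.
\end{enumerate}
If they hold, then $\vartheta(\cT_\alpha)<1$ and the iterates tend to $\bx^{(*)}=\cA^+\bb+\Pi\bx^{(0)}$. Otherwise $\vartheta(\cT_\alpha)=1$ for all $\alpha>0$.
\end{theorem}
\begin{proof}
Fix $\alpha$. By \eqref{cay} and \eqref{repart}, $\vartheta(\cT_\alpha)\le1$, with equality exactly when $\cB$ has an eigenvalue $\mu=\imath\omega$ with $\omega\in\R\setminus\{0\}$. In that case $x=0$, and \eqref{eig} gives $y\ne0$, $C^TCy=\omega^2y$ and $B^TDy=0$. As $Dy$ is a positive multiple of $y$, condition (iii) fails. Conversely, if $y\neq0$, $B^Ty=0$ and $C^TCy=\omega^2y$ with $\omega>0$, then $(0;y;Cy/(\imath\omega))$ solves \eqref{eig} with $\mu=\imath\omega$.

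So if (iii) fails, $\cT_\alpha$ has an eigenvalue $\lambda\ne1$ of modulus one, and its powers do not converge. If (iii) holds, $\cW\cT_\alpha\cW^{-1}$ is the identity on $\cV$ and has spectral radius less than one on the invariant subspace $\cV^\perp$. Then $\cT_\alpha^k\to\cW^{-1}\Pi\cW=\Pi$. Since $\cA^+\bb\perp\cV$, we conclude that $\bx^{(k)}-\cA^+\bb=\cT_\alpha^k(\bx^{(0)}-\cA^+\bb)\to\Pi\bx^{(0)}$.
\end{proof}

To quantify (iii), suppose that $B$ and $C$ are not both zero and put
\[
\eta=\min\big\{\|(\cA-\imath\omega\cI)v\| :\ \omega\in\R,\ v=(0;y;z)\in\mathbb C^{n+m+l},\ v\perp\cV,\ \|v\|=1\big\}.
\]
If $\eta=0$, a minimizer has $\omega\ne0$ and its block $y$ violates (iii). Hence (iii) implies $\eta>0$.

\begin{proposition}\label{gen}
Suppose that (iii) holds, that $B$ and $C$ are not both zero, and that $\re x^*Ax\ge a_1\|x\|^2$ for all $x$, with $a_1>0$. Then
\[
K(\vartheta(\cT_\alpha))\le\frac{\alpha^2+\|\cB\|^2}{2\alpha a_1}\left(1+\frac{4\|\cW\|^2\|\cB\|^2}{\eta^2}\right).
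\]
\end{proposition}
\begin{proof}
Let $(x;y;z)$ be a unit eigenvector of $\cB$ for $\mu\ne0$. It is orthogonal to $\cV$, and so is $v=(0;Dy;Ez)$. Moreover $\|v\|^2\ge1-\|x\|^2$. By \eqref{eig},
\[
(\cA-\mu\cI)v=\big((\mu I-A)x;\,D^2Bx;\,0\big)=\cW(\mu\cI-\cB)(x;0;0).
\]
Since $\re v^*\cA v=0$, we have $\|(\cA-\mu\cI)v\|\ge\|(\cA-\imath(\im\mu)\cI)v\|\ge\eta\|v\|$. Therefore $\eta^2(1-\|x\|^2)\le4\|\cW\|^2\|\cB\|^2\|x\|^2$. The claim now follows from $\re\mu\ge a_1\|x\|^2$, $|\mu|\le\|\cB\|$ and \eqref{cay}.
\end{proof}

\subsection{The exact worst case}

From now on we fix numbers $0<a_1\le a_2$, $0<b_1\le b_2$ and $0<c_1\le c_2$.

\begin{definition}
The class $\fS$ consists of all triples $(A,B,C)$, of any dimensions, such that $A$ is symmetric with $\sigma(A)\subset[a_1,a_2]$, the nonzero singular values of $B$ lie in $[b_1,b_2]$, those of $C$ lie in $[c_1,c_2]$, and
\begin{equation}\label{ker}
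\nul(B^T)\subseteq\nul(C).
\end{equation}
\end{definition}

Condition \eqref{ker} holds for every $C$ if $B$ has full row rank, and it implies (iii). Example \ref{ex2} shows that (iii) alone does not allow a bound below one in terms of the six numbers.

When the blocks are positive scalars $a$, $b$, $c$, the characteristic polynomial of $\cB$ is
\begin{equation}\label{cubic}
p_{a,b,c}(\mu)=(\mu-a)(\mu^2+c^2)+b^2\Big(1+\frac{c^2}{\alpha^2}\Big)\mu .
\end{equation}
Zero is not a root, so Theorem \ref{crit} gives
\[
r_\alpha(a,b,c):=\max\Big\{\Big|\frac{\alpha-\mu}{\alpha+\mu}\Big| : p_{a,b,c}(\mu)=0\Big\}<1 .
\]
We need these numbers only on the set of (at most) five triples
\[
\Lambda=\{(a_1,b_2,c_1)\}\cup\{(a_i,b_j,c_2): i,j=1,2\}.
\]

\begin{theorem}\label{main}
For every $\alpha>0$,
\[
\max_{(A,B,C)\in\fS}\vartheta(\cT_\alpha)=\Theta(\alpha):=\max\Big\{\frac{a_2-\alpha}{a_2+\alpha},\ \max_{(a,b,c)\in\Lambda}r_\alpha(a,b,c)\Big\}<1 .
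\]
The maximum is attained, for all $\alpha$ at once, by a triple with $n=7$ and $m=l=6$ in which $B$ has full row rank and $C$ is rank-deficient.
\end{theorem}

The statement resembles the vertex theorems of robust stability theory \cite{Barmish}. Here, however, the blocks have no common system of singular vectors, so the problem does not decouple into scalar ones. Moreover $\cB$ is not normal and in general has non-real eigenvalues. The next lemma, a variant of Orlando's formula \cite{Gant}, turns the information on the cubics into an inequality that can be averaged over the spectrum of $A$. For real $s$ define
\[
\varphi_s(a,\beta)=a-s(1+\beta),\qquad \psi_s(a,\beta)=\beta-sa+s^2,\qquad \chi_s(a,\beta)=1+\beta-sa .
\]

\begin{lemma}\label{key}
Let $\alpha=1$.
\begin{enumerate}
\item[(a)] If $\mu_1,\mu_2,\mu_3$ are the roots of $p_{a,b,c}$, then
\begin{equation}\label{orl}
\prod_{i<j}\big(\mu_i+\mu_j-s(1+\mu_i\mu_j)\big)=(1+c^2)\,\big(\varphi_s\psi_s-sc^2\chi_s^2\big)(a,b^2).
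\end{equation}
\item[(b)] Let $s_0=1/K(\Theta(1))$ and $0\le s<s_0$. Then on the whole rectangle $[a_1,a_2]\times[b_1^2,b_2^2]$,
\begin{equation}\label{cone}
\varphi_s>0,\qquad \psi_s>0,\qquad \sqrt{\varphi_s\psi_s}>c_2\sqrt s\,|\chi_s| .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In terms of the elementary symmetric functions $e_1,e_2,e_3$ of the roots, the product equals
\begin{align*}
&(e_1e_2-e_3)-s(e_1^2+e_2+e_1e_3+e_2^2)\\
&\qquad+s^2(2e_1+e_1e_2+3e_3+2e_2e_3)-s^3(1+e_2+e_1e_3+e_3^2).
\end{align*}
With $\beta=b^2$ and $\gamma=c^2$ we have $e_1=a$, $e_2=\beta+\gamma+\beta\gamma$ and $e_3=a\gamma$. Substitution gives $1+\gamma$ times
\[
a\beta-s\big(a^2+\beta(1+\beta)+\gamma(1+\beta)^2\big)+s^2a\big(2+\beta+2\gamma(1+\beta)\big)-s^3(1+\beta+a^2\gamma).
\]
This is the expansion of $\varphi_s\psi_s-s\gamma\chi_s^2$.

(b) Let $(a,b^2)$ be a corner of the rectangle, let $c=c_2$, and put $\lambda_i=(1-\mu_i)/(1+\mu_i)$. The factors on the left of \eqref{orl} can be written as
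\[
\tfrac12(1+\mu_i)(1+\mu_j)\big((1-s)-(1+s)\lambda_i\lambda_j\big).
\]
For $0\le s<s_0$ none of them vanishes, because $|\lambda_i\lambda_j|\le\Theta(1)^2<(1-s)/(1+s)$. Thus $\varphi_s\psi_s-sc_2^2\chi_s^2$, which is positive at $s=0$, is positive on $[0,s_0)$. In particular $\varphi_s$ and $\psi_s$ do not vanish there, and so they stay positive. This proves \eqref{cone} at the four corners.

For fixed $s$ the functions $\varphi_s,\psi_s,\chi_s$ are affine in $(a,\beta)$. Hence $\varphi_s,\psi_s>0$ on the rectangle, and $\sqrt{\varphi_s\psi_s}-c_2\sqrt s\,|\chi_s|$ is concave on it. Being positive at the corners, this function is positive everywhere on the rectangle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\alpha=1$ and write $\Theta=\Theta(1)$. Let $(A,B,C)\in\fS$, let $(x;y;z)\ne0$ solve \eqref{eig} with $\mu\ne0$, and put $\lambda=(1-\mu)/(1+\mu)$. We show that $|\lambda|\le\Theta$.

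Put $u=Dy$. The vector $\cW(x;y;z)$ is orthogonal to $\cV$, so \eqref{ker} gives $u\in\ran(B)$. If $u=0$, then $y=0$, $z=0$ and $\mu\in\sigma(A)\subset[a_1,a_2]$. Eliminating $z$ from \eqref{eig}, we obtain
\begin{equation}\label{red}
(\mu I-A)x=B^Tu,\qquad -Bx=Fu,\qquad F=\mu D^{-2}+\mu^{-1}(I-D^{-2}).
\end{equation}

\medskip
\noindent\textbf{\textit{Case 1.}} $\mu$ is not real. Then $u\neq0$, and we normalize so that $\|u\|=1$. Define $\beta$ and $\gamma$ by
\[
\beta=\|B^Tu\|^2,\qquad u^*D^{-2}u=\frac1{1+\gamma}.
\]
Then $\beta\in[b_1^2,b_2^2]$ and $\gamma\in[0,c_2^2]$. Also $x\ne0$, because $B^Tu\ne0$. For a function $q$ of $a\in[a_1,a_2]$ let $\av(q)=x^*q(A)x/\|x\|^2$. This is a weighted average of the values of $q$ on $\sigma(A)$. Set
\[
\nu_1=\av(a),\quad \nu_2=\av(a^2),\quad t=(1+\gamma)\|x\|^2,\quad R=|\mu|^2,\quad s=\frac{2\re\mu}{1+R}>0 .
\]
By \eqref{cay}, it suffices to prove that $s\ge s_0$.

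Equations \eqref{red} give $x^*(A-\bar\mu I)x=-u^*Bx=u^*Fu$, that is, $t(\nu_1-\bar\mu)=\mu+\gamma/\mu$. The imaginary part yields $t=1-\gamma/R$, and the real part then yields $t\nu_1=2\re\mu$. Thus
\begin{equation}\label{two}
\gamma=R(1-t),\qquad t\nu_1=s(1+R).
\end{equation}
Next, $\beta=\|(\mu I-A)x\|^2$ reads $\beta(1+\gamma)=t(R+\nu_2-t\nu_1^2)$. Since $1+\gamma=1+R-tR$, this is
\[
\beta(1+R)=t\big(R(1+\beta)+\nu_2-t\nu_1^2\big).
\]
Multiplying by $s/t$ and using \eqref{two} on both sides, we get
\[
\beta\nu_1=sR(1+\beta)+s\nu_2-s^2\nu_1(1+R).
\]
Regard $\varphi_s,\psi_s,\chi_s$ as functions of $a$ with $\beta$ fixed, and put $\widehat\chi=\av(\chi_s)=1+\beta-s\nu_1$. The last equation becomes
\begin{equation}\label{first}
sR\,\widehat\chi=\beta\nu_1-s\nu_2+s^2\nu_1=\av(a\psi_s).
\end{equation}
From \eqref{two} and \eqref{first},
\[
\nu_1(1-t)\widehat\chi=(\nu_1-s)\widehat\chi-sR\,\widehat\chi=\nu_1-s(1+\beta)+s(\nu_2-\nu_1^2).
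\]
Jensen's inequality gives $\nu_2\ge\nu_1^2$ and $1/\nu_1\le\av(1/a)$. Hence
\begin{equation}\label{second}
(1-t)\widehat\chi\ge1-\frac{s(1+\beta)}{\nu_1}\ge\av(\varphi_s/a).
\end{equation}

Suppose that $s<s_0$. Then \eqref{cone} holds on $\sigma(A)$, and the right-hand sides of \eqref{first} and \eqref{second} are positive. We multiply these two relations and apply the Cauchy--Schwarz inequality and \eqref{cone}:
\[
s\gamma\,\widehat\chi^{\,2}\ \ge\ \av(a\psi_s)\,\av(\varphi_s/a)\ \ge\ \Big(\av\sqrt{\varphi_s\psi_s}\Big)^2\ >\ sc_2^2\big(\av|\chi_s|\big)^2\ \ge\ sc_2^2\,\widehat\chi^{\,2}.
\]
This contradicts $\gamma\le c_2^2$. Therefore $s\ge s_0$.

\medskip
\noindent\textbf{\textit{Case 2.}} $\mu$ is real, hence positive. Put $\delta=(1-\Theta)/(1+\Theta)$, so that $0<\delta\le s_0\le1$. It suffices to show that $\delta\le\mu\le a_2$, for then $-\Theta\le(1-a_2)/(1+a_2)\le\lambda\le\Theta$.

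The cubic $p_{a_1,b_2,c_1}$ is negative at zero. It has no root in $[0,\delta)$, because $r_1(a_1,b_2,c_1)\le\Theta$. Therefore
\begin{equation}\label{neg}
p_{a_1,b_2,c_1}<0\quad\text{on }[0,\delta).
\end{equation}
As it is positive at $a_1$, we have $\delta\le a_1$. Suppose that $\mu\notin[\delta,a_2]$. Then $\mu\notin[a_1,a_2]$, so $u\neq0$, and \eqref{red} gives
\[
(F-S)u=0,\qquad S=B(A-\mu I)^{-1}B^T .
\]
Both $F$ and $S$ are real symmetric. If $\mu>a_2$, then $F$ is positive definite and $S$ is negative semi-definite, a contradiction.

Let $0<\mu<\delta$. Write $u=u_0+u_1$ with $u_0\in\nul(C)$ and $u_1\in\ran(C^T)$. By \eqref{ker} we have $\ran(C^T)\subseteq\ran(B)$, so $u_0\in\ran(B)$. Since $Fu_0=\mu u_0$,
\[
u_0^*(F-S)u_0\le\Big(\mu-\frac{b_1^2}{a_2-\mu}\Big)\|u_0\|^2=-\frac{\psi_\mu(a_2,b_1^2)}{a_2-\mu}\,\|u_0\|^2 .
\]
The coefficient on the right is negative by Lemma \ref{key}(b) with $s=\mu$. On $\ran(C^T)$ the eigenvalues of $F$ have the form $(\mu+c^2/\mu)/(1+c^2)$ with $c\ge c_1$. This expression increases with $c$, because $\mu<1$. Hence
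\[
u_1^*(F-S)u_1\ge\Big(\frac{\mu^2+c_1^2}{\mu(1+c_1^2)}-\frac{b_2^2}{a_1-\mu}\Big)\|u_1\|^2
=\frac{-p_{a_1,b_2,c_1}(\mu)}{\mu(1+c_1^2)(a_1-\mu)}\,\|u_1\|^2 .
\]
Here the coefficient is positive by \eqref{neg}. We reach the contradiction
\[
0=\re\,(u_1-u_0)^*(F-S)(u_1+u_0)=u_1^*(F-S)u_1-u_0^*(F-S)u_0>0 .
\]

\medskip
The two cases show that $\vartheta(\cT_\alpha)\le\Theta(\alpha)$ on $\fS$. For equality, take
\begin{gather*}
A=\diag(a_1,a_1,a_1,a_2,a_2,a_1,a_2),\qquad
B=\big(\diag(b_2,b_1,b_2,b_1,b_2,b_1)\ \ \ 0\big)\in\R^{6\times7},\\
C=\diag(c_1,c_2,c_2,c_2,c_2,0).
\end{gather*}
This triple lies in $\fS$, and its matrix $\cB$ decouples for every $\alpha$. The first five coordinates of the blocks produce the cubics indexed by $\Lambda$, and the last coordinate of $x$ produces the eigenvalue $a_2$. So $\vartheta(\cT_\alpha)\ge\Theta(\alpha)$.
\end{proof}

\begin{remark}
Equivalently, for $(A,B,C)\in\fS$ the nonzero eigenvalues of the preconditioned matrix $2\alpha\cM_\alpha^{-1}\cA$ lie in the disc $|\xi-1|\le\Theta(\alpha)$. No smaller radius is valid for the whole class.
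\end{remark}

\section{Choice of the parameter $\alpha$}\label{s4}

By Theorem \ref{main}, the best parameter for $\fS$ is found by minimizing the explicit function $\Theta$ of one variable. We now give two substitutes for $K(\Theta(\alpha))$ that need no root finding. Define
\[
G(a,b,c)=\frac12\Big(a+\frac{1+b^2}{a}+\frac{b^2}{ac^2}\Big),\qquad
H(a,b,c)=\frac a{b^2}+\frac{1+b^2}{a}+\frac{c^2(1+b^2)^2}{ab^2},
\]
and
\[
\Phi(\alpha)=\max_{(a,b,c)\in\Lambda}\max\Big\{G\Big(\frac a\alpha,\frac b\alpha,\frac c\alpha\Big),\,H\Big(\frac a\alpha,\frac b\alpha,\frac c\alpha\Big)\Big\}.
\]
The function $\Phi$ is convex, being a maximum of nonnegative combinations of $\alpha$, $\alpha^{-1}$ and $\alpha^{-3}$. Further, let
\[
L(\alpha)=\max\Big\{P\alpha,\ \frac{a_2}{\alpha},\ \frac{Q}{\alpha^3}\Big\},\qquad
P=\max\Big\{\frac{a_2}{b_1^2},\ \frac{c_2^2}{a_1b_1^2},\ \frac{b_2^2}{a_1c_1^2}\Big\},\qquad
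Q=\frac{b_2^2c_2^2}{a_1}.
\]
The minimum of $L$ occurs where the increasing term meets the larger of the two decreasing ones, namely at
\begin{equation}\label{astar}
\alpha_*=\max\big\{(a_2/P)^{1/2},\ (Q/P)^{1/4}\big\},\qquad L(\alpha_*)=\max\big\{(a_2P)^{1/2},\ (P^3Q)^{1/4}\big\}.
\end{equation}

\begin{theorem}\label{param}
For every $\alpha>0$,
\[
\tfrac13\Phi(\alpha)\le K(\Theta(\alpha))\le\Phi(\alpha)\qquad\text{and}\qquad
\tfrac16L(\alpha)\le K(\Theta(\alpha))\le7L(\alpha).
\]
Consequently $K(\Theta(\alpha))$ exceeds its infimum over $\alpha>0$ by a factor of at most $3$ at a minimizer of $\Phi$, and by a factor of at most $42$ at $\alpha_*$.
\end{theorem}
\begin{proof}
Let $\alpha=1$ and omit it from the notation. Fix $(a,b,c)\in\Lambda$, let $\mu_i$ be the roots of \eqref{cubic}, and put $\lambda_i=(1-\mu_i)/(1+\mu_i)$ and $r=\max_i|\lambda_i|$. Vieta's formulas, and the logarithmic derivative of \eqref{orl} at $s=0$, give
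\[
\sum_i\frac{1+\lambda_i^2}{1-\lambda_i^2}=\frac12\sum_i\Big(\mu_i+\frac1{\mu_i}\Big)=G,\qquad
\sum_{i<j}\frac{1+\lambda_i\lambda_j}{1-\lambda_i\lambda_j}=\sum_{i<j}\frac{1+\mu_i\mu_j}{\mu_i+\mu_j}=H .
\]
If $|\xi|\le r^2$, then $\re\frac{1+\xi}{1-\xi}\in(0,K(r)]$. This applies to each of the six summands. One of them equals $K(r)$, since a $\lambda_i$ of modulus $r$ is either real or accompanied by its conjugate. Thus $K(r)\le\max\{G,H\}\le3K(r)$. If $a_2\ge1$, we also have
\[
K\Big(\frac{a_2-1}{a_2+1}\Big)=\frac12\Big(a_2+\frac1{a_2}\Big)\le G(a_2,b_1,c_2).
\]
Taking maxima, we obtain $K(\Theta)\le\Phi\le3K(\Theta)$.

By definition, $L$ is the largest of
\begin{equation}\label{five}
a_2,\qquad \frac{a_2}{b_1^2},\qquad \frac{c_2^2}{a_1b_1^2},\qquad \frac{b_2^2}{a_1c_1^2},\qquad \frac{b_2^2c_2^2}{a_1}.
\end{equation}
The pairwise geometric means of the last three numbers show that
\begin{equation}\label{three}
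\frac1{a_1}\le L,\qquad \frac{b_2^2}{a_1}\le L,\qquad \frac{c_2^2}{a_1}\le L .
\end{equation}
Estimating term by term, we find $G\le2L$ and $H\le7L$ on $\Lambda$. Conversely, each number in \eqref{five} is a term of $2G$ or of $H$ at some point of $\Lambda$. So $L/2\le\Phi\le7L$, and the second pair of inequalities follows. The last assertion is immediate from the two pairs.
\end{proof}

Replacing $\cA$ by $\Sigma\cA\Sigma$, where $\Sigma=\diag(\sigma_1I,\sigma_2I,\sigma_3I)$ and $\sigma_i>0$, multiplies $A$, $B$, $C$ and their intervals by $\sigma_1^2$, $\sigma_1\sigma_2$, $\sigma_2\sigma_3$. These can be any three positive numbers. The ratios $\kappa_A=a_2/a_1$, $\kappa_B=b_2/b_1$ and $\kappa_C=c_2/c_1$ do not change.

\begin{corollary}\label{scal}
The minimum of $L(\alpha)$ over all $\alpha>0$ and all such scalings is $\kappa_B\sqrt{\kappa_A\kappa_C}$. It is attained when the scaled intervals satisfy $b_1b_2=c_1c_2=\alpha^2$ and $a_1a_2=\kappa_C\alpha^2$. Hence
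\[
\tfrac16\,\kappa_B\sqrt{\kappa_A\kappa_C}\le\inf_{\alpha,\Sigma}K(\Theta(\alpha))\le7\,\kappa_B\sqrt{\kappa_A\kappa_C}.
\]
\end{corollary}
\begin{proof}
Let $\alpha=1$. From \eqref{five},
\[
L^4\ge\Big(\frac{a_2}{b_1^2}\Big)^2\cdot\frac{b_2^2}{a_1c_1^2}\cdot\frac{b_2^2c_2^2}{a_1}=\kappa_A^2\kappa_B^4\kappa_C^2 .
\]
For the stated scaling, $b_2^2=b_1^{-2}=\kappa_B$, $c_2^2=c_1^{-2}=\kappa_C$, $a_1=\sqrt{\kappa_C/\kappa_A}$ and $a_2=\sqrt{\kappa_A\kappa_C}$. The last four numbers in \eqref{five} then equal $\kappa_B\sqrt{\kappa_A\kappa_C}$, and the first is not larger. Theorem \ref{param} completes the proof.
\end{proof}

\section{An error bound for every step}\label{s5}

A bound on the spectrum of a non-normal matrix does not exclude an initial stagnation whose length grows with the dimension. The next theorem excludes it on $\fS$. Its proof recovers the undamped components from mixed quadratic forms, an idea taken from hypocoercivity theory \cite{Villani}. See \cite{AEMN} for the relation of that theory to the Cayley transform.

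\begin{theorem}\label{err}
For $(A,B,C)\in\fS$, $\alpha>0$, any $\bx^{(0)}$ and all $k\ge0$,
\[
\|\bx^{(k)}-\bx^{(*)}\|_\alpha\le 2^{\,1-k/(250L(\alpha))}\,\|\bx^{(0)}-\bx^{(*)}\|_\alpha .
\]
Conversely, if $k$ steps reduce this norm of the error by a factor $\varepsilon\in(0,1)$ for all triples in $\fS$ and all $\bx^{(0)}$, then $k\ge(L(\alpha)/6-1)\ln(1/\varepsilon)$.
\end{theorem}
\begin{proof}
The converse follows from $\varepsilon\ge\Theta(\alpha)^k$, \eqref{Kmeaning} and Theorem \ref{param}.

For the upper bound let $\alpha=1$, $L=L(1)$ and $\ell=\sqrt L$. We first note that
\begin{equation}\label{small}
1,\quad b_2,\quad c_2,\quad b_2c_2,\quad c_2/b_1,\quad 1/b_1,\quad 1/c_1\quad\text{are all at most }L .
\end{equation}
Indeed, by \eqref{five} and \eqref{three} the squares of the first five are at most $a_1L\le L^2$. The squares of the last two are at most $(a_2/b_1^2)(1/a_1)$ and $(a_2/b_1^2)\,b_2^2/(a_1c_1^2)$, respectively.

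Put $w_k=\cW(\bx^{(k)}-\bx^{(*)})\in\cV^\perp$. By homogeneity we may assume $\|w_0\|=2$. Let $v_k=(w_k+w_{k+1})/2=(x_k;y_k;z_k)$ and $u_k=Dy_k$. Then $u_k\in\ran(B)$ and $z_k\in\ran(C)$. Lemma \ref{sim} gives $w_k=(\cI+\cB)v_k$ and $w_{k+1}=(\cI-\cB)v_k$. So, for every symmetric matrix $\cY$,
\begin{equation}\label{tele}
w_k^T\cY w_k-w_{k+1}^T\cY w_{k+1}=4(\cY v_k)^T\cB v_k .
\end{equation}
By Theorem \ref{crit} all these sequences decay geometrically. For sequences we write $\langle p,q\rangle=\sum_{k\ge0}p_k^Tq_k$ and $|p|=\langle p,p\rangle^{1/2}$. Summing \eqref{tele}, we get
\begin{equation}\label{mult}
-\|\cY\|\le\langle\cY v,\cB v\rangle\le\|\cY\|,\qquad\text{where }\ \cB v=(Ax+B^Tu;\,-DBx-C^Tz;\,Cy).
\end{equation}
We use three choices of $\cY$.

\medskip
\noindent\textbf{\textit{Step 1.}} Take $\cY=\cI$. By \eqref{tele}, $\|w_k\|$ is nonincreasing, and by \eqref{mult}, $\langle x,Ax\rangle\le1$. Hence
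\[
|x|^2\le1/a_1\le L,\qquad |Ax|^2\le a_2\le L,\qquad |Bx|^2\le L,\qquad |CBx|^2\le L,\qquad |DBx|^2\le2L .
\]

\noindent\textbf{\textit{Step 2.}} Let $Z=C+(C^+)^T$ and $\cY v=(0;Z^Tz;Zy)$. We have $ZD=EZ$ and $\|\cY\|=\|Z\|\le c_2+1/c_1\le2L$. Moreover,
\begin{gather*}
\langle Z^Tz,C^Tz\rangle=|C^Tz|^2+|z|^2=|Ez|^2,\qquad \langle Zy,Cy\rangle\le|Cy|^2+|y|^2=|u|^2,\\
\langle Z^Tz,DBx\rangle=\langle Ez,ZBx\rangle,\qquad |ZBx|\le(c_2+1/c_1)\,b_2/\sqrt{a_1}\le2\ell .
\end{gather*}
The left inequality in \eqref{mult} therefore gives $|Ez|^2\le2L+|u|^2+2\ell|Ez|$. Thus $(|Ez|-\ell)^2\le|u|^2+3L$, and
\begin{equation}\label{zb}
|Ez|\le|u|+3\ell .
\end{equation}

\noindent\textbf{\textit{Step 3.}} Let $X=B^T+B^+$ and $\cY v=(XDy;DX^Tx;0)$. By \eqref{small}, $\|\cY\|\le(b_2+1/b_1)(1+c_2)\le4L$. Put $U^2=\langle Xu,B^Tu\rangle=|B^Tu|^2+|u|^2$. The right inequality in \eqref{mult} gives
\[
U^2\le4L-\langle Xu,Ax\rangle+\langle X^Tx,Bx\rangle+\langle CX^Tx,\,CBx+Ez\rangle .
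\]
By Step 1 and \eqref{five},
\begin{gather*}
|Xu|\,|Ax|\le(|B^Tu|+|u|/b_1)\sqrt{a_2}\le\sqrt2\,\ell U,\qquad \langle X^Tx,Bx\rangle\le|Bx|^2+|x|^2\le2L,\\
|CX^Tx|\le c_2(b_2+1/b_1)/\sqrt{a_1}\le2\ell .
\end{gather*}
Together with \eqref{zb}, these yield
\[
U^2\le6L+\sqrt2\,\ell U+2\ell(U+4\ell)\le14L+\tfrac72\ell U .
\]
It follows that $U\le6\ell$ and $|Ez|\le9\ell$.

\medskip
Finally, $\|w_{k+1}\|^2\le\frac12(\|w_k\|^2+\|w_{k+1}\|^2)=\|v_k\|^2+\|\cB v_k\|^2$. Therefore
\begin{align*}
\sum_{k\ge1}\|w_k\|^2&\le|x|^2+|u|^2+|z|^2+|Ax+B^Tu|^2+|DBx+C^Tz|^2\\
&\le|x|^2+2|Ax|^2+2|DBx|^2+2U^2+2|Ez|^2\le241L .
\end{align*}
Let $N=\lceil241L\rceil$, so that $N\le250L$. Monotonicity gives $\|w_N\|\le1=\|w_0\|/2$. The same argument applies when the iteration is restarted from any iterate. Hence $\|w_k\|\le2^{-\lfloor k/N\rfloor}\|w_0\|$, which implies the claim.
\end{proof}

\section{Examples}\label{s6}

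The first two examples show the role of the assumptions on $B$. The third illustrates the choice of $\alpha$.

\begin{example}\label{ex1}
Let $A=I_2$, $B=\diag(1,0)$ and $C=\diag(0,1)$. Then $A$ is SPD and $C$ is rank-deficient, so the stated hypotheses of \cite[Theorem 2]{AS} are met. However, $y=(0;1)$ satisfies $B^Ty=0$ and $C^TCy=y$. For every $\alpha>0$ the matrix $\cT_\alpha$ has the eigenvalues $(\alpha\mp\imath)/(\alpha\pm\imath)$, and the method is not semi-convergent.
\end{example}

\begin{example}\label{ex2}
Keep $A$ and $B$ as in Example \ref{ex1}, and let
\[
C=\begin{pmatrix}0&0\\ \sin\theta&\cos\theta\end{pmatrix},\qquad 0<\theta<\pi/2 .
\]
Condition (iii) of Theorem \ref{crit} holds, but \eqref{ker} does not. All eigenvalues of $A$ and all nonzero singular values of $B$ and $C$ equal one. As $\theta\to0$ the problem tends to that of Example \ref{ex1}, so $\vartheta(\cT_\alpha)\to1$ for each fixed $\alpha$ by continuity of the eigenvalues. Thus \eqref{ker} cannot be replaced by (iii) in Theorem \ref{main}. Without \eqref{ker}, a bound must involve a further quantity, such as $\eta$ in Proposition \ref{gen}.
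\end{example}

\begin{example}\label{ex3}
Let $a_1=b_1=c_1=1$, $a_2=h^{-2}$ and $b_2=c_2=h^{-1}$ with $0<h<1$. These are the orders of magnitude of one second order and two first order difference operators on a mesh of size $h$. Here $P=h^{-2}$ and $Q=h^{-4}$, so \eqref{astar} gives $\alpha_*=h^{-1/2}$ and $L(\alpha_*)=h^{-5/2}$. In comparison, the HSS parameter $\sqrt{a_1a_2}=h^{-1}$ gives $L=h^{-3}$, and $\alpha=1$ gives $L=h^{-4}$. By Theorem \ref{err}, these are the exact orders of the worst-case number of steps per digit as $h\to0$. Since $\kappa_B\sqrt{\kappa_A\kappa_C}=h^{-5/2}$, no scaling of the blocks by scalars improves the order reached at $\alpha_*$.
\end{example}

\section{Conclusions}\label{s7}

When $A+A^T$ is SPD, the semi-convergence of the APSS method is decided by an eigenvector condition on $B$ and $C$ that does not involve $\alpha$. When $A$ is SPD and $\nul(B^T)\subseteq\nul(C)$, the inequality $\vartheta(\cT_\alpha)<1$ of \cite{AS} sharpens to $\vartheta(\cT_\alpha)\le\Theta(\alpha)$, the best bound in terms of the spectral intervals of the blocks. For this class we also obtained a nearly optimal parameter and an error bound of the right order at every step. The optimality statements concern the worst case of the stationary iteration. An individual problem may converge faster, and the best parameter for the preconditioned FGMRES method used in \cite{AS} may be different.

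\end{document}
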